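\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amsfonts,amssymb,enumitem}
\usepackage{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tvol}{T^{\mathrm{vol}}_\eps}
\newcommand{\Tmse}{T^{\mathrm{mse}}_\eps}
\newcommand{\Tmax}{T^{\mathrm{max}}_\eps}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The sharp query complexity of active embedding search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a user's preference point in the $d$-dimensional unit cube must be located by asking which of two items lies closer to it, and that the answers follow a logistic model with slope $k$. Canal, Massimino, Davenport and Rozell showed that their equiprobable, max-variance (EPMV) strategy brings the normalized posterior volume below $\eps$ in $O\bigl((d+\frac{d^2}{k^2\eps})\log\frac1\eps\bigr)$ expected queries, and that $\Omega(d\log\frac1\eps)$ queries are necessary. We close this gap, including the leading constants. The optimal expected number of queries is
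\[
(1+o(1))\Bigl(\frac d2\log_2\frac1\eps+\frac{4d}{k^2\eps}\Bigr),
\]
where $o(1)\to0$ as $\eps\to0$, uniformly in $d$ and $k$. Both EPMV and greedy information gain maximization attain this value, and the cheaper mean-cut strategy is within a factor $1.15+o(1)$ of it. At the same cost, these strategies also bring the mean squared error per coordinate, and even the posterior variance in every direction, below $\eps$.
\end{abstract}

\section{Introduction}

We study \emph{pairwise search}, in which items and a user are points of $\R^d$, the user tends to prefer the nearer of two items, and the user's location is to be estimated from a sequence of such comparisons. Every comparison takes human effort, so the basic question is how many are needed when each pair may depend on the earlier answers.

Canal, Massimino, Davenport and Rozell \cite{canal} considered three Bayesian strategies for this task: greedy maximization of information gain (InfoGain), and two surrogates for it called EPMV and MCMV. Their main result \cite[Theorems 3.4 and 3.5]{canal} concerns the first time $\Tvol$ at which the posterior covariance $\Sigma$ satisfies $\abs{\Sigma}^{1/d}<\eps$. For EPMV with logistic responses of slope at least $k$, it reads
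\begin{equation}\label{eq:old}
\Omega\Bigl(d\log\frac1\eps\Bigr)\le\E\Tvol\le O\Bigl(d\log\frac1\eps+\frac{d^2}{k^2\eps}\log\frac1\eps\Bigr).
\end{equation}
They conjectured that noise should also appear in the lower bound. They left open whether EPMV controls the mean squared error (MSE), which can remain large when the determinant is small. For InfoGain and MCMV they gave no upper bound on the number of queries.

\emph{Our main contribution is to show that the query complexity of pairwise search is asymptotically $\frac d2\log_2\frac1\eps+\frac{4d}{k^2\eps}$, uniformly over dimensions and noise levels, and that EPMV and InfoGain attain it.} For fixed $k$, this lowers the upper bound in \eqref{eq:old} by a factor of order $d\log\frac1\eps$, and raises the lower bound from logarithmic to linear in $1/\eps$. The result holds for posterior volume, for MSE, and for the largest posterior variance, with no assumption on the condition number of $\Sigma$.

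The lower bound comes from the observation that a comparison has a single unit of budget to divide between Shannon information and Fisher information. The upper bound follows the entropy of a smoothed posterior while responses are reliable, and the trace of the covariance once they are noisy. The lower bound then enters the proof of the upper bound, where it shows that few queries can have been spent on overshooting the target accuracy.

\section{Background}

\subsection{Observation model}

We work in the setting of \eqref{eq:old}. The preference point $W$ is uniform on $[-\frac12,\frac12]^d$, and the two items of a query may be placed anywhere in $\R^d$. A user at $w$ prefers $p$ to $q$ with probability $f(k_{pq}(\norm{w-q}^2-\norm{w-p}^2))$, where $f(x)=1/(1+e^{-x})$ and $k_{pq}>0$ is the noise constant of the pair. The argument of $f$ is affine in $w$. Writing $Y_i\in\{0,1\}$ for the $i$th response and $Y^i=(Y_1,\dots,Y_i)$, we therefore have
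\begin{equation}\label{eq:model}
P(Y_i=1\mid W,Y^{i-1})=f(X_i),\qquad X_i=\kappa_i(u_i^TW-t_i).
\end{equation}
Here the unit vector $u_i$ and the threshold $t_i$ describe the hyperplane bisecting the pair, and $\kappa_i=2k_{pq}\norm{p-q}$. We call $\kappa_i$ the \emph{slope} of the query. It is the quantity $k_i\norm{a_i}$ of \cite{canal}.

In the ``normalized'' noise model of \cite{canal}, all queries have the same slope $k_0$. In their ``decaying'' model the largest available slope is $k_0/e$, and in their ``constant'' model the slope is proportional to $\norm{p-q}$. A lower bound that depends on the noise must assume that slopes are bounded above, since otherwise the responses can be made arbitrarily reliable.

A \emph{scheme} chooses $(u_i,t_i,\kappa_i)$ as a function of $Y^{i-1}$ and possibly of an independent random seed. Since $f$ and $1-f$ are log-concave, so is every posterior.

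\subsection{Related work}

Jamieson and Nowak \cite{jamieson} and Massimino and Davenport \cite{massimino} studied adaptive comparisons among embedded items before \cite{canal}. Chumbalov, Maystre and Grossglauser \cite{chumbalov} prove convergence of a related search that maintains a Gaussian approximation of the posterior under probit noise. Nadagouda et al.\ \cite{nadagouda} synthesize informative pairs under a modified response model and evaluate them empirically. We know of no earlier improvement of \eqref{eq:old}. Inserting the slicing theorem of Klartag and Lehec \cite{klartag} into the argument of \cite{canal} would save one factor of $d$, but would leave the extra logarithm, the lower bound and the MSE question untouched. We do not use that theorem.

Each term of our formula has precedents. For a fixed one-dimensional location model, Kipnis and Duchi \cite{kipnis} show that the best asymptotic variance from adaptive one-bit measurements is that of the sample median. For logistic noise this is the constant $4/k^2$. Paninski \cite{paninski} and Kujala \cite{kujala} show that, in a fixed smooth model, greedy information maximization asymptotically minimizes the determinant of the posterior covariance near the true parameter. This anticipates our second term for InfoGain when $d$ and $k$ are fixed, though it does not bound expected stopping times. The division of cost into logarithmic localization and parametric refinement appears, up to constant factors, in the work of Cai and Wei \cite{cai} and Lau and Scarlett \cite{lau} on mean estimation with limited communication. Here we show that the two costs add with their exact constants, and that greedy rules achieve the sum uniformly in $d$ and $k$.

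Several of our tools are borrowed. The use of log-concavity together with a stopped entropy process comes from \cite{canal}. Lemma~\ref{lem:cube} is a version of Efroimovich's inequality \cite{efroimovich} for the uniform prior. Other versions that allow this prior are given in \cite{aras,gorecki}; we need one that keeps the sharp leading constant, and obtain it with the partition of unity known as IMS localization \cite{cycon}. The potential $\Psi$ in Section~\ref{sec:pfupper} is the usual one from variable drift analysis \cite{lengler}.

\section{Query selection}

We first state the main result and the lower bound. We then give two conditions on a single query that imply a matching upper bound, and check them for each strategy. Proofs are in the supplementary material. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, entropies are in bits, and $h_b$ is the binary entropy function.

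\subsection{Measuring estimation error}

Let $\E_i$ denote expectation given $Y^i$. Let $\widehat W_i$, $\Sigma_i$ and $h_i$ be the mean, covariance and differential entropy of the posterior after $i$ queries. Write $m_i=\Tr(\Sigma_i)/d$ for the posterior MSE per coordinate and $\lambda_i$ for the largest eigenvalue of $\Sigma_i$. Define
\[
\Tvol=\min\{i:\abs{\Sigma_i}^{1/d}<\eps\},\qquad
\Tmse=\min\{i:m_i<\eps\},\qquad
\Tmax=\min\{i:\lambda_i<\eps\}.
\]
Since $\abs{\Sigma_i}^{1/d}\le m_i\le\lambda_i$, we have $\Tvol\le\Tmse\le\Tmax$. The strategies choose query $i+1$ as follows, with ties broken arbitrarily.
\begin{description}[nosep]
\item[EPMV:] $u_{i+1}$ is a top eigenvector of $\Sigma_i$, and $t_{i+1}$ makes the two responses equally likely.
\item[MCMV:] $u_{i+1}$ is a top eigenvector of $\Sigma_i$, and $t_{i+1}=u_{i+1}^T\widehat W_i$.
\item[InfoGain at level $k$:] the query has slope at most $k$, and its information gain $I(W;Y_{i+1}\mid y^i)$ is at least that of an EPMV query of slope $k$.
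\end{description}
The last definition includes exact maximization of information gain over queries of slope $k$, or of slope at most $k$. We abbreviate
\[
L=\frac12\log_2\frac1\eps,\qquad M=\frac{4}{k^2\eps}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $d\ge1$, $k>0$ and $0<\eps\le\frac14$, with $r(\eps)=C\sqrt{\ln(2+L)/L}$. Every scheme with slopes at most $k$ satisfies
\[
\E\Tvol\ge(1-r(\eps))\Bigl(\frac d2\log_2\frac1\eps+\frac{4d}{k^2\eps}\Bigr).
\]
EPMV with slope $k$ and InfoGain at level $k$ satisfy
\[
\E\Tvol\le\E\Tmse\le\E\Tmax\le(1+r(\eps))\Bigl(\frac d2\log_2\frac1\eps+\frac{4d}{k^2\eps}\Bigr).
\]
\end{theorem}

Because $r(\eps)$ depends on neither $d$ nor $k$, both may vary with $\eps$. In particular, the theorem covers the range in which the two terms are comparable.

\subsection{Information theoretic lower bound}

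Let $Z$ be an observation with finitely many values, whose likelihoods $P_w(z)$ are positive and smooth in $w$ on the closed cube. Its average Fisher information is $J(Z)=\E\norm{\nabla_w\ln P_W(Z)}^2$.

A response carries nearly one bit about $W$ only if it is nearly determined by $W$. It carries the most Fisher information when, given $W$, it is a fair coin. The next lemma quantifies this conflict.

\begin{lemma}\label{lem:budget}
For any deterministic scheme with slopes at most $k$ and any bounded stopping time $S$,
\[
\E S\ge I(W;Y^S)+\frac4{k^2}J(Y^S)
\qquad\text{and}\qquad
\E\sum_{i\le S}\kappa_i^2\ge4J(Y^S).
\]
\end{lemma}

An accurate estimate requires both kinds of information.

\begin{lemma}\label{lem:cube}
Let $v=2^{2h(W\mid Z)/d}/(2\pi e)$. Then $J(Z)\ge\frac dv(1-11\sqrt v)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Consider any scheme with slopes at most $k$, and any almost surely finite stopping time $S$ with $\E\abs{\Sigma_S}^{1/d}\le\eps$. Then
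\[
\E S\ge\frac d2\log_2\frac1{2\pi e\eps}+\frac{4d}{k^2\eps}(1-11\sqrt\eps)_+
\qquad\text{and}\qquad
\E\sum_{i\le S}\kappa_i^2\ge\frac{4d}{\eps}(1-11\sqrt\eps)_+.
\]
\end{theorem}

The first term is the lower bound of \cite{canal}, and the second is the noise penalty conjectured there. The hypothesis holds for $S=\Tvol$ whenever this time is almost surely finite. It also holds for any procedure whose final estimate has expected squared error at most $d\eps$, because the posterior mean minimizes that error.

\subsection{Sufficient conditions for optimality}

Let $G\sim\mathcal N(0,I_d)$ be independent of everything else, and let $\frac12\le\beta\le1$. We call a scheme \emph{$\beta$-efficient at level $k$} if, for an absolute constant $A\ge1$ and after every history $y^i$,
\begin{align}
\Tr\Sigma_i-\E_i\Tr\Sigma_{i+1}&\ge\frac{\lambda_i^2}{4k^{-2}+A\lambda_i},\tag{E1}\label{eq:E1}\\
I(W+\sqrt s\,G;Y_{i+1}\mid y^i)&\ge\beta-A\sqrt{s/\lambda_i}\qquad\text{for all }s\ge k^{-2}.\tag{E2}\label{eq:E2}
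\end{align}
The smoothing in \eqref{eq:E2} discounts progress in directions whose variance is already well below $s$. This lets an entropy argument control $\lambda_i$, and not only the determinant.

\begin{theorem}\label{thm:upper}
Consider a scheme that is $\beta$-efficient at level $k$. Let $0<\eps\le\frac14$ and $\gamma=1/\beta-1$.
\begin{enumerate}[label=(\alph*)]
\item $\E\Tmax\le d\bigl(L/\beta+2M+C\ln(2+M)\bigr)$.
\item If all slopes are at most $k$, then
\[
\E\Tmax\le d\Bigl(L/\beta+M+\sqrt{\gamma LM}\Bigr)+Cd\Bigl(1+M\eps^{1/4}+\sqrt{M\ln(2+M)}\Bigr).
\]
\item Some stopping time $S$ has $\E\norm{W-\widehat W_S}^2\le d\eps$ and $\E S\le d\bigl(L/\beta+M+C\ln(2+M)\bigr)$.
\item Every fixed budget $n\ge d(M+A\ln\frac1\eps)$ gives $\E\norm{W-\widehat W_n}^2\le d\eps$.
\end{enumerate}
\end{theorem}

For fixed $k$ and slopes at most $k$, part (d) and Theorem~\ref{thm:lower} also identify the learning curve of such a scheme: $\E\norm{W-\widehat W_n}^2=(4+o(1))\,d^2/(k^2n)$ as $n/d\to\infty$.

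\subsection{Strategy 1: EPMV}

\begin{prop}\label{prop:epmv}
EPMV with slopes at least $k$ is $1$-efficient at level $k$.
\end{prop}

Under exactly the hypothesis of \eqref{eq:old}, Theorem~\ref{thm:upper}(a) thus gives
\[
\E\Tvol\le\E\Tmax\le\frac d2\log_2\frac1\eps+\frac{8d}{k^2\eps}+Cd\ln\Bigl(2+\frac4{k^2\eps}\Bigr).
\]
When $k^2\eps\ge1$, this is optimal up to an additive $O(d)$. When all slopes equal $k$, part (b) replaces $8$ by the optimal constant $4$. The same constant holds when the slopes vary in a bounded range.

\begin{corollary}\label{cor:vary}
Fix $0<k\le K<\infty$ and run EPMV with slopes in $[k,K]$. If $T$ is any of $\Tvol,\Tmse,\Tmax$, then $\E\sum_{i\le T}\kappa_i^2=(4+o(1))\,d/\eps$ as $\eps\to0$, uniformly in $d$. In particular, $\E T\le(4+o(1))\,d/(k^2\eps)$.
\end{corollary}

\subsection{Strategy 2: MCMV}

A cut through the mean need not split the responses evenly, which affects only the value of $\beta$.

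\begin{prop}\label{prop:mcmv}
MCMV with slopes at least $k$ is $h_b(1/e)$-efficient at level $k$.
\end{prop}

Here $\gamma<0.054$, so
\[
\gamma L+\sqrt{\gamma LM}\le\gamma L+\frac{\gamma L}{0.6}+0.15M\le0.15(L+M).
\]
By Theorem~\ref{thm:upper}(b), with the remainder bounded as in Section~\ref{sec:pfmain}, MCMV with slope $k$ has $\E\Tmax\le(1.15+r(\eps))\,d(L+M)$ for all $d$ and $k$. For fixed $k$ we have $L/M\to0$, and MCMV is then asymptotically optimal.

\subsection{Strategy 3: InfoGain}

A query that maximizes information gain need not be equiprobable or aligned with an eigenvector. Nevertheless, gaining as much information as EPMV forces it to satisfy the same two conditions.

\begin{prop}\label{prop:info}
InfoGain at level $k$ is $1$-efficient at level $k$.
\end{prop}

\section{Discussion}

An optimal search has two phases. Until the posterior has width about $1/k$, each comparison yields almost one bit. After that, each comparison adds about $k^2/(4d)$ to the reciprocal of the MSE per coordinate. EPMV and InfoGain pass from one phase to the other without knowing $\eps$, and planning ahead cannot improve on them to first order. This is consistent with the similar performance of the three strategies in the simulations of \cite{canal}.

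Like \eqref{eq:old}, our results assume arbitrary hyperplanes, exact posteriors and a correctly specified response model. They do not cover selection from a fixed pool of items. If the slopes are only known to be at least $k$, with no upper limit, we obtain the constant $4$ for expected MSE, but only $8$ for the three hitting times. We do not claim that the remainder $r(\eps)$ is of optimal order.

\clearpage
\appendix
\section{Supplementary material}

We take schemes to be deterministic. The upper bounds extend to randomized schemes by conditioning on the seed, and the lower bound is extended at the end of its proof.

We need three auxiliary lemmas. The first collects known facts: (i)--(iii) are in \cite[Section~5]{lovasz}, and (iv) is the isoperimetric bound of \cite[Proposition~4.1]{bobkov}. Recall also that marginals and independent sums of log-concave random variables are log-concave.

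\begin{lemma}\label{lem:lc}
Let $V$ be a real random variable with log-concave density $p$ and variance $\sigma^2$. Then
\begin{enumerate}[label=(\roman*),nosep]
\item $p\le1/\sigma$;
\item $1/e\le P(V>\E V)\le1-1/e$;
\item $\E V^4\le C(\E V^2)^2$;
\item if $p$ is continuous, $p(t)\ge\min\{P(V<t),P(V>t)\}/(\sqrt3\,\sigma)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $R\le S$ be stopping times with $R<\infty$ a.s. Let $\Phi_i$ and $g_i\ge0$ be functions of $Y^i$, with $\Phi_i$ uniformly bounded, such that $\E_i\Phi_{i+1}\le\Phi_i-g_i$ whenever $R\le i<S$. If $S<\infty$ a.s., then
\[
\E\sum_{R\le i<S}g_i\le\E\Phi_R-\E\Phi_S.
\]
Moreover, $S<\infty$ a.s.\ if $g_i$ is bounded below by a positive constant for $R\le i<S$.
\end{lemma}
\begin{proof}
Summing over $i<n$ gives $\E\sum_{R\le i<S\wedge n}g_i\le\E[\Phi_{R\wedge n}-\Phi_{S\wedge n}]$. The right side is bounded in $n$, which proves the last claim. The first follows by monotone and bounded convergence.
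\end{proof}

When analyzing a single query $(u,t,\kappa)$ with response $Y$, we condition on the history, drop the index $i$, and write
\[
V=u^TW-t,\qquad X=\kappa V,\qquad\sigma^2=\Var V\le\lambda.
\]
Let $\Lambda$ be an independent variable with distribution function $f$. It is symmetric and log-concave, with variance $\pi^2/3$. By \eqref{eq:model} we may take $Y=\mathbf 1\{X>\Lambda\}$.

\begin{lemma}\label{lem:one}
Any query reduces $\Tr\Sigma$ in expectation by at least $4\Cov(V,Y)^2$. Moreover, for $s\ge0$,
\[
H(Y\mid W+\sqrt s\,G)\le\frac{8\rho}\sigma,\qquad\text{where }\rho^2=s+\frac{\pi^2}{3\kappa^2}.
\]
\end{lemma}
\begin{proof}
By the law of total variance, the expected reduction is
\[
\Tr\Cov(\E[W\mid Y])\ge\Var(\E[V\mid Y])=\frac{\Cov(V,Y)^2}{\Var Y}\ge4\Cov(V,Y)^2,
\]
where the equality holds because $Y$ is binary.

For the second claim, put $U=V-\Lambda/\kappa$ and $N=\Lambda/\kappa+\sqrt s\,u^TG$. Then $Y=\mathbf 1\{U>0\}$, $\E N^2=\rho^2$, and $U+N$ is a function of $W+\sqrt s\,G$. Conditional entropy is at most the logarithmic loss of any predictor. Predicting $Y=1$ with probability $f((U+N)/\rho)$ gives
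\[
H(Y\mid W+\sqrt s\,G)\ln2\le\E\ln\bigl(1+e^{(\abs N-\abs U)/\rho}\bigr).
\]
Given $(\Lambda,G)$, the value of $N$ is fixed and $U$ has density at most $1/\sigma$, by Lemma~\ref{lem:lc}(i). Since $\ln(1+e^z)\le z_++e^{-\abs z}$, the right side is at most
\[
\frac{2\rho}\sigma\E\int_{-\infty}^{\abs N/\rho}\ln(1+e^z)\,dz
\le\frac{2\rho}\sigma\E\Bigl[\frac{N^2}{2\rho^2}+2\Bigr]=\frac{5\rho}\sigma.
\]
Finally, $5/\ln2<8$.
\end{proof}

We will also use the inequality
\begin{equation}\label{eq:hb}
h_b(f(x))\ge4f(x)(1-f(x))=4f'(x).
\end{equation}
To see it, note that $1-h_b(\frac{1+z}2)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)\ln2}$ for $\abs z\le1$. The coefficients are positive and sum to one, so the series is at most $z^2$. Now take $z=2f(x)-1$.

\subsection{Proof of Lemma~\ref{lem:budget}}

Given $W=w$, the score of the transcript $Y^S$ is $\sum_{i\le S}\kappa_iu_i(Y_i-f(X_i))$. This is a stopped martingale, so orthogonality of its increments gives
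\begin{equation}\label{eq:J}
J(Y^S)=\E\sum_{i\le S}\kappa_i^2f'(X_i).
\end{equation}
The second claim follows from $f'\le\frac14$. For the first, \eqref{eq:hb} gives
\[
I(W;Y_i\mid y^{i-1})\le1-\E_{i-1}h_b(f(X_i))\le1-4\E_{i-1}f'(X_i).
\]
The event $\{i\le S\}$ is determined by $Y^{i-1}$. By the chain rule and \eqref{eq:J},
\[
I(W;Y^S)\le\E S-4\E\sum_{i\le S}f'(X_i)\le\E S-\frac4{k^2}J(Y^S),
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:cube}}

We use Stam's inequality \cite{stam,carlen}: if $q$ is a compactly supported probability density on $\R^d$ and $\sqrt q$ is Lipschitz, then
\begin{equation}\label{eq:stam}
h(q)\ge\frac d2\log_2\frac{2\pi ed}{\mathcal J(q)},\qquad\mathcal J(q)=4\int\norm{\nabla\sqrt q}^2.
\end{equation}
Our posteriors jump at the boundary of the cube, so \eqref{eq:stam} does not apply to them directly. We remove the jumps by revealing a little side information and then reflecting.

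We may assume $11\sqrt v<1$. Let $\delta=4\sqrt v<\frac12$, and for $\abs x\le\frac12$ define
\[
\vartheta(x)=\frac\pi2\min\Bigl\{1,\frac{1/2-\abs x}\delta\Bigr\},\qquad
\chi_0(x)=\sin\vartheta(x),\qquad
\chi_{\pm1}(x)=\mathbf 1\{\pm x>0\}\cos\vartheta(x).
\]
The functions $\chi_b$ are nonnegative and Lipschitz, and they satisfy
\begin{equation}\label{eq:chi}
\sum_b\chi_b^2=1,\qquad
4\int\sum_b(\chi_b')^2=\frac{2\pi^2}\delta,\qquad
\int(\chi_1^2+\chi_{-1}^2)=\delta.
\end{equation}
Given $W$, draw labels $B_1,\dots,B_d\in\{-1,0,1\}$, independently of each other and of $Z$, with $P(B_j=b\mid W)=\chi_b(W_j)^2$. Let $\nu$ be the number of nonzero labels, so that $\E\nu=d\delta$.

The posterior density given $(Z,B)$ is $p(w)\propto P_w(Z)\prod_j\chi_{B_j}(w_j)^2$ on the cube. It vanishes on both faces $w_j=\pm\frac12$ if $B_j=0$, and on the face $w_j=-B_j/2$ otherwise. For each $j$ with $B_j\ne0$ in turn, extend $p$ by even reflection across the face $w_j=B_j/2$. Divide the result by $2^\nu$. This gives a density $q$ on a box that vanishes on the boundary of the box, so $\sqrt q$, extended by zero, is Lipschitz on $\R^d$. We have $h(q)=h(p)+\nu$ and $\mathcal J(q)=\mathcal J(p)$, where $\mathcal J(p)$ is an integral over the open cube. By \eqref{eq:stam},
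\[
h(p)\ge\frac d2\log_2\frac{2\pi ed}{\mathcal J(p)}-\nu.
\]
Averaging $\mathcal J(p)$ over $(Z,B)$ gives
\[
\E\mathcal J(p)=4\sum_{z,b}\int\norm[\Big]{\nabla\Bigl(\sqrt{P_w(z)}\prod_j\chi_{b_j}(w_j)\Bigr)}^2dw=J(Z)+\frac{2\pi^2d}\delta.
\]
Here we used \eqref{eq:chi}, and the cross terms vanish because $\sum_z\nabla P_w(z)=0$. By Jensen's inequality,
\[
\frac d2\log_2(2\pi ev)=h(W\mid Z)\ge h(W\mid Z,B)\ge\frac d2\log_2\frac{2\pi e}{J(Z)/d+2\pi^2/\delta}-d\delta.
\]
Rearranging and using $4^{-\delta}\ge1-\delta\ln4$,
\[
\frac{J(Z)}d\ge\frac{4^{-\delta}}v-\frac{2\pi^2}\delta\ge\frac1v-\frac{4\ln4+\pi^2/2}{\sqrt v}.
\]
Since $4\ln4+\pi^2/2<11$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $F_1(\eps)$ and $F_2(\eps)$ be the two claimed lower bounds. Both are continuous, nonincreasing and convex on $(0,\infty)$. Indeed, $y\mapsto(y^2-11y)_+$ is convex and nondecreasing for $y\ge0$, while $\eps^{-1/2}$ and $-\log_2\eps$ are convex and decreasing.

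Let $v_n$ be the value of $v$ in Lemma~\ref{lem:cube} for $Z=Y^{S\wedge n}$. Since $h(W)=0$,
\[
I(W;Y^{S\wedge n})=\E[-h_{S\wedge n}]=\frac d2\log_2\frac1{2\pi ev_n}.
\]
Lemmas~\ref{lem:budget} and~\ref{lem:cube} therefore give $\E S\ge F_1(v_n)$ and $\E\sum_{i\le S}\kappa_i^2\ge F_2(v_n)$.

Every posterior is supported on a set of volume one, so $h_i\le0$. Comparison with the Gaussian of the same covariance gives $h_i\le\frac d2\log_2(2\pi e\abs{\Sigma_i}^{1/d})$. By Fatou's lemma and Jensen's inequality,
\[
\liminf_{n\to\infty}\E[-h_{S\wedge n}]\ge\E[-h_S]\ge\frac d2\log_2\frac1{2\pi e\eps}.
\]
Thus $\limsup_nv_n\le\eps$, and both bounds follow. For a randomized scheme or stopping rule, apply them conditionally on the seed and use the convexity of $F_1$ and $F_2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

For $s>0$ write $T(s)=\min\{i:\lambda_i<s\}$. This is nonincreasing in $s$, and it is zero for $s>\lambda_0=\frac1{12}$.

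\paragraph{Time spent at one scale:}
Let $s\ge k^{-2}$. For $i<T(s)$, condition \eqref{eq:E1} shows that the trace falls in expectation by at least $s/(4+A)$. At time $T(4s)$ the trace is below $4sd$. Lemma~\ref{lem:drift}, applied inductively from large scales to small ones, shows that $T(s)<\infty$ a.s.\ and
\[
\E[T(s)-T(4s)]\le4(4+A)d.
\]
For $j\ge0$ and $T(4^{j+1}s)\le i<T(4^js)$ we have $\lambda_i\ge4^js$. Summing over $j$,
\begin{equation}\label{eq:loss}
\E\sum_{i<T(s)}\sqrt{s/\lambda_i}\le4(4+A)d\sum_{j\ge0}2^{-j}\le Cd.
\end{equation}

\paragraph{The reliable phase:}
Take $s=\max\{\eps,k^{-2}\}$ and $R=T(s)$. Let $\Phi_i$ be the differential entropy of $W+\sqrt s\,G$ given the history $y^i$. These variables are uniformly bounded, with
\[
\Phi_i\ge\frac d2\log_2(2\pi es),\qquad\Phi_0\le\frac d2\log_2\bigl(2\pi e(s+\tfrac1{12})\bigr).
\]
The expected decrement $\Phi_i-\E_i\Phi_{i+1}$ is the mutual information in \eqref{eq:E2}. Lemma~\ref{lem:drift} and \eqref{eq:loss} give
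\[
\beta\E R-Cd\le\frac d2\log_2\Bigl(1+\frac1{12s}\Bigr)\le dL,
\]
where the last step uses $s\ge\eps$ and $\eps\le\frac14$. Hence
\begin{equation}\label{eq:phase1}
\E R\le d(L/\beta+C).
\end{equation}
If $\eps\ge k^{-2}$, then $R=\Tmax$, and this proves (a), (b) and (c). In proving these three parts we may therefore assume that $\eps<k^{-2}$, that is, $M>4$.

\paragraph{The noisy phase:}
Define
\[
\psi(z)=\frac{z^2}{d(4k^{-2}+Az)},\qquad\Psi(m)=\int_0^m\frac{dz}{\psi(\max\{z,\eps\})}.
\]
On $[0,\infty)$ the function $\psi$ is increasing and convex, and $\Psi$ is increasing, concave and differentiable. Direct integration gives
\begin{equation}\label{eq:Psi}
\Psi(m)=d(M+A)\frac m\eps\quad(m\le\eps),\qquad
\Psi(m)-\Psi(\eps)\le d\Bigl(M+A\ln\frac m\eps\Bigr)\quad(m\ge\eps).
\end{equation}
Condition \eqref{eq:E1} says that $\E_im_{i+1}\le m_i-\psi(\lambda_i)$. Let $T=\Tmax\ge R$. For $i<T$ we have $\lambda_i\ge\max\{m_i,\eps\}$, so concavity gives
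\begin{equation}\label{eq:unit}
\E_i\Psi(m_{i+1})\le\Psi(m_i)-\Psi'(m_i)\psi(\lambda_i)\le\Psi(m_i)-1.
\end{equation}
By Lemma~\ref{lem:drift}, $T<\infty$ a.s.\ and $\E[T-R]\le\Psi(k^{-2})-\E\Psi(m_T)$. Since $0<m_T<\eps$, the number $\theta=\E m_T/\eps$ lies in $(0,1)$. Using \eqref{eq:phase1} and \eqref{eq:Psi},
\begin{equation}\label{eq:theta}
\frac{\E T}d\le\frac L\beta+M(2-\theta)+C\ln M.
\end{equation}
This proves (a).

\paragraph{Controlling the overshoot:}
Suppose that all slopes are at most $k$. If $\theta$ were much less than one, the scheme would have reached accuracy $\theta\eps$ faster than the lower bound allows. Precisely, $\E\abs{\Sigma_T}^{1/d}\le\theta\eps$, so Theorem~\ref{thm:lower} gives
\[
\frac{\E T}d\ge L-\frac12\log_2(2\pi e)+\frac M\theta(1-11\sqrt\eps).
\]
Comparing with \eqref{eq:theta},
\[
\frac{1-11\sqrt\eps}\theta\le2-\theta+\frac{\gamma L+C\ln M}M.
\]
Multiplying by $\theta\le1$ and rearranging,
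\begin{equation}\label{eq:square}
(1-\theta)^2\le11\sqrt\eps+\frac{\gamma L+C\ln M}M.
\end{equation}
Hence $M(1-\theta)\le\sqrt{\gamma LM}+C(M\eps^{1/4}+\sqrt{M\ln M})$. Substituting this into \eqref{eq:theta} proves (b).

\paragraph{Expected squared error:}
Let $\bar m_j=\E m_{R+j}>0$. By \eqref{eq:E1}, the inequality $\lambda_i\ge m_i$ and the convexity of $\psi$, we have $\bar m_{j+1}\le\bar m_j-\psi(\bar m_j)$. As $\psi$ is increasing, $\int_{\bar m_{j+1}}^{\bar m_j}dz/\psi(z)\ge1$. Therefore
\[
\int_{\bar m_n}^{\bar m_0}\frac{dz}{\psi(z)}\ge n.
\]
If $\bar m_n>\eps$, then \eqref{eq:Psi} forces $n<d(M+A\ln(\bar m_0/\eps))$. Since $\bar m_0\le k^{-2}$, the stopping time $S=R+\lceil d(M+A\ln M)\rceil$ satisfies $\E\norm{W-\widehat W_S}^2=d\E m_S\le d\eps$. With \eqref{eq:phase1}, this proves (c).

The same recursion can be started at time $0$, with $\bar m_0=\frac1{12}$, and then needs no assumption on $M$. This proves (d). \qed

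\subsection{Proof of Propositions~\ref{prop:epmv} and~\ref{prop:mcmv}}

For both strategies, $\sigma^2=\lambda$ and $\kappa\ge k$. Since $2f(x)-1=\tanh(x/2)$, we have $2\Cov(V,Y)=\Cov(V,\tanh(X/2))$. EPMV has $\E\tanh(X/2)=0$, and MCMV has $\E V=0$. In either case,
\[
2\Cov(V,Y)=\E\Bigl[V\tanh\frac{\kappa V}2\Bigr]
\ge\E\frac{V^2}{\sqrt{4k^{-2}+V^2}}
\ge\frac{\E V^2}{\sqrt{4k^{-2}+\E V^4/\E V^2}}.
\]
The first inequality uses $\kappa\ge k$ and $\tanh z\ge z/\sqrt{1+z^2}$ for $z\ge0$. The second is Jensen's inequality for the convex function $z\mapsto(4k^{-2}+z)^{-1/2}$, under the law reweighted by $V^2/\E V^2$. By Lemma~\ref{lem:lc}(iii) and $\E V^2\ge\lambda$,
\begin{equation}\label{eq:cov}
4\Cov(V,Y)^2\ge\frac{(\E V^2)^2}{4k^{-2}+C\E V^2}\ge\frac{\lambda^2}{4k^{-2}+C\lambda}.
\end{equation}
Lemma~\ref{lem:one} now gives \eqref{eq:E1}.

For $s\ge k^{-2}$, the same lemma gives $H(Y\mid W+\sqrt s\,G)\le C\sqrt{s/\lambda}$. For EPMV, $H(Y)=1$. For MCMV, $X-\Lambda$ is log-concave with mean zero, so $H(Y)\ge h_b(1/e)$ by Lemma~\ref{lem:lc}(ii). Subtracting proves \eqref{eq:E2} in both cases. \qed

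\subsection{Proof of Corollary~\ref{cor:vary}}

All three stopping times are a.s.\ finite by Theorem~\ref{thm:upper}(a), and Theorem~\ref{thm:lower} gives the lower bound. It remains to prove the upper bound for $T=\Tmax$.

Define $M$, $\psi$ and $\Psi$ with $K$ in place of $k$. Applying \eqref{eq:cov} to each query at its own slope gives
\[
m_i-\E_im_{i+1}\ge\frac{\kappa_{i+1}^2\lambda_i^2}{d(4+A\kappa_{i+1}^2\lambda_i)}\ge\frac{\kappa_{i+1}^2}{K^2}\psi(\lambda_i).
\]
Thus \eqref{eq:unit} holds with decrement $\kappa_{i+1}^2/K^2$ in place of $1$. Let $\theta=\E m_T/\eps$. We apply Lemma~\ref{lem:drift} from time $0$, using \eqref{eq:Psi} and $m_0<1$, and we apply Theorem~\ref{thm:lower} at accuracy $\theta\eps$. Together they give
\[
\frac{1-11\sqrt\eps}\theta\le\frac\eps{4d}\E\sum_{i\le T}\kappa_i^2\le2-\theta+\frac{AK^2\eps}4\Bigl(1+\ln\frac1\eps\Bigr).
\]
As in \eqref{eq:square}, this forces $\theta\to1$ uniformly in $d$. The middle expression therefore tends to one. \qed

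\subsection{Proof of Proposition~\ref{prop:info}}

Fix a history, and let $I$ be the information gain of the chosen query. Put $x=k\sqrt\lambda$, and let $y=\kappa\sigma\le x$ be the standard deviation of $X$. Let $A_0\ge1$ be an absolute constant with which EPMV satisfies both \eqref{eq:cov} and \eqref{eq:E2}.

\paragraph{Comparison with EPMV:}
Let starred quantities refer to an EPMV query of slope $k$ with $I^*\le I$. Condition \eqref{eq:E2} at $s=k^{-2}$ and data processing give $I^*\ge1-A_0/x$. Pinsker's inequality and the Cauchy--Schwarz inequality give
\[
I^*\ln2\ge\frac12\E\tanh^2\frac{X^*}2\ge\frac{4\Cov(V^*,Y^*)^2}{2\lambda}.
\]
With \eqref{eq:cov}, we conclude that
\begin{equation}\label{eq:Ilow}
I\ge1-\frac{A_0}x,\qquad I\ln2\ge\frac{x^2}{8+2A_0x^2}\ge\frac{x^2}8-\frac{A_0x^4}{32}.
\end{equation}

For a bound in the other direction, let $\mu=\E X$ and $\Delta=X-\mu$, and put $g(z)=\frac14-f'(z)=\frac14\tanh^2(z/2)$. The quantity $I\ln2$ is at most the expected relative entropy, in nats, of $\mathrm{Bernoulli}(f(X))$ with respect to $\mathrm{Bernoulli}(f(\mu))$. As a function of $X$, this relative entropy vanishes at $\mu$ and has derivative $(X-\mu)f'(X)$. Hence
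\begin{equation}\label{eq:Iup}
I\ln2\le\frac{y^2}8-D,\qquad D=\E\Bigl[\Delta^2\int_0^1\tau\,g(\mu+\tau\Delta)\,d\tau\Bigr]\ge0.
\end{equation}

\paragraph{Verifying \eqref{eq:E2}:}
We first show that $y\ge cx$. By \eqref{eq:Ilow} and \eqref{eq:Iup}, $y\ge c\min\{1,x\}$. This suffices when $x\le A_0/(1-h_b(\frac14))$.

For larger $x$ we have $H(Y)\ge I\ge h_b(\frac14)$, so $\frac14\le P(X>\Lambda)\le\frac34$. The variable $X-\Lambda$ is log-concave with variance $y^2+\pi^2/3$. Its density is continuous and equals $\E f'(X)$ at zero. By \eqref{eq:hb} and Lemma~\ref{lem:lc}(iv),
\[
\frac{A_0}x\ge1-I\ge\E h_b(f(X))\ge4\E f'(X)\ge\frac1{\sqrt{3y^2+\pi^2}}.
\]
Since $y\ge c$ in this range, we again get $y\ge cx$.

Because $\kappa\le k$ and $\sigma\le\sqrt\lambda$, it follows that $\kappa\ge ck$ and $\sigma\ge c\sqrt\lambda$. For $s\ge k^{-2}$, Lemma~\ref{lem:one} then gives $H(Y\mid W+\sqrt s\,G)\le C\sqrt{s/\lambda}$. Also $H(Y)\ge I\ge1-A_0\sqrt{s/\lambda}$. This proves \eqref{eq:E2} with $\beta=1$.

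\paragraph{Verifying \eqref{eq:E1} when $x^2\le1/(64A_0)$:}
We claim that, for all real $\mu$ and $\Delta$,
\begin{equation}\label{eq:doubling}
\int_0^1g(\mu+\tau\Delta)\,d\tau\le128\int_0^1\tau\,g(\mu+\tau\Delta)\,d\tau.
\end{equation}
Let $b=\max\{\abs\mu,\abs{\mu+\Delta}\}$. The left side is at most $g(b)$. Since $\abs\Delta\le2b$, there is a subinterval of $[0,1]$ of length $\frac14$ on which $\abs{\mu+\tau\Delta}\ge b/2$. On it, $g(\mu+\tau\Delta)\ge g(b/2)\ge g(b)/4$, by the concavity of $\tanh$ on $[0,\infty)$. The integral of $\tau$ over this subinterval is at least $\frac1{32}$, which proves the claim.

By \eqref{eq:doubling},
\[
\Cov(X,Y)=\E[\Delta(f(X)-f(\mu))]=\E\Bigl[\Delta^2\int_0^1f'(\mu+\tau\Delta)\,d\tau\Bigr]\ge\frac{y^2}4-128D.
\]
By \eqref{eq:Ilow} and \eqref{eq:Iup}, $\frac18(x^2-y^2)+D\le A_0x^4/32$, and both terms on the left are nonnegative. Therefore
\[
\Cov(X,Y)\ge\frac{x^2}4(1-16A_0x^2)>0.
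\]
We have $\kappa\le k$, and $(1-z)^2\ge1/(1+4z)$ for $0\le z\le\frac14$. Hence
\[
4\Cov(V,Y)^2\ge\frac{x^4}{4k^2(1+64A_0x^2)}=\frac{\lambda^2}{4k^{-2}+256A_0\lambda},
\]
and Lemma~\ref{lem:one} gives \eqref{eq:E1}.

\paragraph{Verifying \eqref{eq:E1} when $x^2>1/(64A_0)$:}
In this range \eqref{eq:Ilow} gives $I\ge c$. Let $\bar p=\E f(X)$ and $\eta=\E\abs{f(X)-\bar p}$. Since $h_b'$ is square integrable on $[0,1]$, we have $\abs{h_b(p)-h_b(q)}\le C\sqrt{\abs{p-q}}$. Thus
\[
I=\E[h_b(\bar p)-h_b(f(X))]\le C\sqrt\eta,
\]
and so $\eta\ge c$. Choose $v_0$ with $f(\kappa v_0)=\bar p$. Then $V-v_0$ and $f(X)-\bar p$ have the same sign. For any $a>0$, Lemma~\ref{lem:lc}(i) gives
\[
\Cov(V,Y)=\E\bigl[\abs{V-v_0}\,\abs{f(X)-\bar p}\bigr]\ge a\bigl(\eta-P(\abs{V-v_0}<a)\bigr)\ge a\Bigl(\eta-\frac{2a}\sigma\Bigr).
\]
Taking $a=\sigma\eta/4$ yields $\Cov(V,Y)\ge\sigma\eta^2/8\ge c\sqrt\lambda$. By Lemma~\ref{lem:one}, the trace falls in expectation by at least $c\lambda$. This implies \eqref{eq:E1} once $A\ge1/c$. \qed

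\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

Note that $L\ge1$ and $\sqrt\eps=2^{-L}$. For the lower bound we may assume $\E\Tvol<\infty$. Theorem~\ref{thm:lower} then gives
\[
\frac{\E\Tvol}{d(L+M)}\ge1-\frac{\log_2(2\pi e)}{2L}-11\cdot2^{-L}\ge1-r(\eps).
\]
For the upper bound, Propositions~\ref{prop:epmv} and~\ref{prop:info} allow us to apply Theorem~\ref{thm:upper}(b) with $\beta=1$ and $\gamma=0$. The function $z\mapsto\ln(2+z)/z$ is decreasing, so
\[
\frac{\sqrt{M\ln(2+M)}}{L+M}\le\sqrt{\frac{\ln(2+L+M)}{L+M}}\le\sqrt{\frac{\ln(2+L)}L}.
\]
Consequently,
\[
\frac{\E\Tmax}{d(L+M)}\le1+C\Bigl(\frac1L+2^{-L/2}+\sqrt{\frac{\ln(2+L)}L}\Bigr)\le1+r(\eps),
\]
provided that the constant in $r(\eps)$ is large enough. \qed

\end{document}
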